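\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Good}{\mathcal G}
\newcommand{\Nreg}{N_{\mathrm{reg}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The dimension of the limit of SGD]{The dimension of the limit of stochastic gradient descent in overparametrized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In overparametrized regression, stochastic gradient descent (SGD) can converge to a global minimizer with learning rates which are bounded away from zero. For $m$ parameters and $n$ data points, the minimizers form a manifold of dimension $m-n$, whereas the gradient noise has rank at most $n$ and dies out exponentially. We ask for the dimension of the law of the limit when the initial condition and the learning rates are fixed and only the choice of samples is random.

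We compute this dimension at non-degenerate stable minimizers, for every real analytic model and almost every sequence of learning rates in a given interval. It is a piecewise linear function of $\log n/\lambda$, where $\lambda$ is the decay rate of the residuals. The function is determined by Lie brackets formed from the sample gradients and Hessians. We also locate the transition from singular to absolutely continuous laws and find the rate at which the limit forgets the order of the samples. For learning rates of size $\eta$, the dimension obeys a sharp bound of order $1/(\eta|\log\eta|)$, independently of $m$. Constant learning rates are exceptional and obey a smaller bound.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the optimization algorithm decides which of them we obtain. For stochastic gradient descent the decision is random. Two runs with the same initial condition and the same learning rates generally end at different minimizers, because they see the data in a different order.

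In this work, we measure how many different outcomes there are. The question arises from three facts which Wojtowytsch \cite{W} brings together. The minimizers of a regression problem with $m$ parameters and $n$ data points typically form a manifold $N$ of dimension $m-n$. The variance of the gradient noise is bounded by a multiple of the loss, so SGD with uniformly positive learning rate converges exponentially fast to a random point $\theta_\infty\in N$. Finally, the noise has rank at most $n$. {\em What is the dimension of the law of $\theta_\infty$?}

For a linear model, the answer is zero. In general, it is neither the rank of the noise nor the dimension of $N$. We show the following at minimizers which satisfy natural non-degeneracy conditions.

\begin{enumerate}
\item For almost every learning rate schedule with values in an arbitrarily short interval, the dimension is given by an explicit formula (Theorem \ref{theorem main}). For wide two-layer networks and learning rates which are not too small, it reduces to
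\[
\text{dimension} = \frac{\text{entropy of one sample index}}{\text{exponential decay rate of the loss}}.
\]
\item For these schedules there is a sharp transition. On one side, the law is singular and $\theta_\infty$ determines the first $t$ samples up to $o(t)$ bits. On the other side, the law has a density and information is lost at an explicit linear rate.
\item The dimension is bounded independently of the number of parameters, and we find the optimal bound (Theorem \ref{theorem universal}). At a constant learning rate, a smaller bound holds (Theorem \ref{theorem constant}). In that case we do not prove a matching lower bound.
\end{enumerate}

The formula comes from the competition of two effects.
\begin{itemize}
\item After $t$ steps, there are $n^t$ possible positions. At a typical one, the residuals have size $\rho\approx e^{-\lambda t}$.
\item The remaining path has length about $\rho$ and is almost normal to $N$. It moves along $N$ only through non-linear effects, by $\rho^2$ in some directions, by $\rho^3$ in others, and so on.
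\end{itemize}
The limit therefore lies in a union of $n^t$ very anisotropic boxes, which gives an upper bound. The main work is to show that overlaps between the boxes do not reduce the dimension, even though all runs share the same single learning rate in each step.

Section \ref{section setting} introduces the setting and the quantities in the formula. The results are stated in Section \ref{section results}, and open problems are collected in Section \ref{section conclusion}. The longer proofs are given in the appendices.

\subsection{Context}

The manifold structure of $N$ is due to Cooper \cite{Co}. The closest result on the law of $\theta_\infty$ which we know is that of Chemnitz and Engel \cite{CE}. They describe its {\em support} by the sign of a Lyapunov exponent, assuming that the initial condition has a positive density. We use the same exponent, with the opposite sign convention. We fix the initial condition in order to isolate the randomness which SGD itself produces.

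Camuto et al.\ \cite{Ca} view SGD as an iterated function system which contracts on average. They bound the dimension of its {\em stationary} law from above by a ratio of entropy and contraction rate. In our setting every point of $N$ is stationary, and the linearized dynamics do not contract along $N$ at all, so such bounds give no information. The analysis of Li, Wang and Arora \cite{LWA} concerns small learning rates and noise which persists on $N$. Second order terms which depend on the order of the samples appear in the backward error analysis of Smith et al.\ \cite{Sm}.

Our formula has the shape of the Kaplan--Yorke formula, with $-2\lambda,-3\lambda,\dots$ in place of the true Lyapunov exponents along $N$, which vanish. The strategy of proving such a formula for almost every realization of auxiliary parameters, by estimating how close two trajectories come, is taken from \cite{LY,PSS,JPS}. The piecewise linear function in our formula is the one by which Balogh, Tyson and Warhurst \cite{BTW} compare Euclidean and sub-Riemannian dimensions and describe typical self-similar sets in Carnot groups. We also use the scaling technique of \cite{NSW,Be} and a rank argument from discrete time control theory \cite{JS}. The step which is specific to SGD is the joint controllability of two runs by their common learning rates (Appendix \ref{appendix two runs}). It uses the fact that the update for a sample vanishes wherever that sample is fitted.

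\subsection{Notation and conventions}

Constants $c,C>0$ may change from line to line, $x_+=\max\{x,0\}$, and $\mathcal H^k$ denotes Hausdorff measure. The lower and upper {\em local dimensions} of a finite measure $\nu$ at $\theta$ are the lower and upper limits of $\log\nu(B_\eps(\theta))/\log\eps$ as $\eps\to0$. If they agree, we write $\dim(\nu,\theta)$. We use three standard facts, see \cite[Chapter 2]{Ma} and \cite[Chapter 10]{Fa}.
\begin{itemize}
\item If $\mu\leq\nu$, then $\mu(B_\eps(\theta))/\nu(B_\eps(\theta))\to\frac{d\mu}{d\nu}(\theta)$ for $\nu$-almost every $\theta$. Hence $\mu$ and $\nu$ have the same local dimensions $\mu$-almost everywhere.
\item The upper local dimension is almost everywhere at most the upper box dimension of any set which carries the measure. The part of a measure where the local dimension is less than $k$ is singular to $\mathcal H^k$.
\item If $\mu$ is carried by finitely many $k$-dimensional submanifolds and $\liminf_{\eps\to0}\eps^{-k}\mu(B_\eps(\theta))$ is finite $\mu$-almost everywhere, then $\mu\ll\mathcal H^k$ and this lower limit is positive $\mu$-almost everywhere.
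\end{itemize}

\section{Minimizers and gradient noise in overparametrized regression}\label{section setting}

\subsection{Random selection SGD}

Let $2\leq n<m$, and assume that the outputs $h_i(\theta)=h(\theta,x_i)\in\R$ of the model at the data points are real analytic functions of $\theta\in\R^m$. The residuals, the loss and the set of interpolating minimizers are
\[
r_i=h_i-y_i,\qquad L=\frac1{2n}\,|r|^2,\qquad N=\{\theta: r(\theta)=0\}.
\]
We fix a deterministic point $\theta_0\notin N$ and numbers $0<a\leq b$, and consider
\[
\theta_{t+1}=\Phi_{\xi_t,\eta_t}(\theta_t),\qquad \Phi_{i,\eta}(\theta)=\theta-\eta\,r_i(\theta)\,\nabla h_i(\theta).
\]
The indices $\xi_t$ are independent and uniform in $\{1,\dots,n\}$, and the {\em schedule} $(\eta_t)_{t\geq0}$ takes values in $[a,b]$. We write $\P_\xi$ for probabilities when the schedule is fixed. We write $\P$ when the $\eta_t$ are also drawn, independently and uniformly from $[a,b]$. `Almost every schedule' refers to this product measure.

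\subsection{The directions generated by the noise}

Let $H_i=D^2h_i$. We assign the {\em weight} $k$ to the vector field
\[
X_{i,k}=H_i^{k-1}\,\nabla h_i,\qquad 1\leq i\leq n,\quad k\geq1.
\]
The weight of an iterated Lie bracket is the sum of the weights of its entries. Let $\D_k(\theta)$ be the span at $\theta$ of all these fields and brackets of weight at most $k$. For instance, $\D_2$ is spanned by the gradients $\nabla h_i$, the fields $H_i\nabla h_i$ and the commutators $H_i\nabla h_j-H_j\nabla h_i$. Set
\[
q_k=\max_\theta\dim\D_k(\theta),\qquad q=\max_kq_k,\qquad d_k=q_k-q_{k-1}\quad(k\geq2),\qquad Q=\sum_{k\geq2}k\,d_k.
\]
These numbers depend only on the model and the inputs $x_i$.

Denote by $G_{ij}=\nabla h_i\cdot\nabla h_j$ the Gram matrix. We call $\theta\in N$ {\em regular} if
\begin{enumerate}
\item[(R1)] $\dim\D_k(\theta)=q_k$ for all $k$,
\item[(R2)] $G(\theta)$ is invertible and has no zero entry, and
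\item[(R3)] $b\,G_{ii}(\theta)<1$ for all $i$.
\end{enumerate}
The regular minimizers form a relatively open subset $\Nreg$ of $N$, which is a manifold of dimension $m-n$.

\begin{remark}
Condition (R1) holds outside a proper analytic subset of $\R^m$. The same is true of (R2) if it holds at one point. By the coarea formula, both then hold $\mathcal H^{m-n}$-almost everywhere on $N$ for almost all labels $y$. Condition (R3) says that an update does not overshoot the label of its own sample.
\end{remark}

\begin{example}[Two-layer networks]\label{example network}
Let $h(\theta,x)=\sum_{l=1}^Jc_l\tanh(v_l\cdot x)$ with $\theta=(c_l,v_l)_{l=1}^J$ and $J\geq n^2$. Assume that the inputs span $\R^d$ and that any three or fewer of them are linearly independent. We claim that (R2) holds at generic parameters and that
\[
q=m,\qquad d_2=\frac{n(n+1)}2.
\]
It suffices to look at points where $c=0$ and the $v_l$ are generic. There, the $l$-th blocks of $\nabla h_i$ and $H_i\nabla h_j$ are
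\[
\big(\tanh(v_l\cdot x_i),\,0\big)\qquad\text{and}\qquad\big(0,\,f_{ij}(v_l)\big),\qquad f_{ij}(v)=\tanh'(v\cdot x_i)\tanh(v\cdot x_j)\,x_i.
\]
On the plane spanned by $(1,0)$ and $(0,x_i)$ in the $l$-th block, $H_i$ has the eigenvalues $\pm|x_i|\tanh'(v_l\cdot x_i)$. These $2J$ numbers are distinct, and $\nabla h_i$ has a non-zero component along each eigenvector. Thus the $X_{i,k}$, $k\geq1$, span the sum of the planes. Varying $i$ gives $q=m$.

Now suppose that $\sum\alpha_{ij}f_{ij}\equiv0$, and let $v$ approach a generic point of the complex hyperplane $v\cdot x_i=\sqrt{-1}\,\pi/2$. The triple pole gives $\alpha_{ii}=0$. The double pole gives $\sum_{j\neq i}\alpha_{ij}\tanh(v\cdot x_j)=0$ on the hyperplane. The summands have different poles there, so all $\alpha_{ij}$ vanish. The functions $\tanh(v\cdot x_i)$ are linearly independent for the same reason. Both families remain independent when restricted to $J\geq n^2$ generic points. Hence the $n+n^2$ vectors $\nabla h_i$, $H_i\nabla h_j$ are linearly independent, which gives the value of $d_2$ and the invertibility of $G$. Finally, $G_{ij}=\sum_l\tanh(v_l\cdot x_i)\tanh(v_l\cdot x_j)$ does not vanish identically.
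\end{example}

\subsection{The decay rate of the residuals}

Taylor's theorem gives
\begin{equation}\label{eq residual}
r\big(\Phi_{i,\eta}(\theta)\big)=\big(A_{i,\eta}(\theta)+O(|r(\theta)|)\big)\,r(\theta),\qquad A_{i,\eta}=I-\eta\,Ge_ie_i^T.
\end{equation}
For $\theta\in\Nreg$, we define
\[
\lambda(\theta)=-\lim_{t\to\infty}\frac1t\,\E\log\big\|A_{\xi_{t-1},\eta_{t-1}}(\theta)\cdots A_{\xi_0,\eta_0}(\theta)\big\|,\qquad s(\theta)=\frac{\log n}{\lambda(\theta)}.
\]
Both depend only on $G(\theta)$, $a$ and $b$.

\begin{lemma}\label{lemma exponent}
The function $\lambda$ is continuous on $\Nreg$. If $\gamma$ is the smallest eigenvalue of $G$, then
\begin{equation}\label{eq exponent bounds}
\frac{a\gamma}{2n}\leq\lambda\leq-\frac1n\log\big(1-b\max_iG_{ii}\big).
\end{equation}
On the event that $\theta_t\to\theta_\infty\in\Nreg$ and $\theta_t\notin N$ for all $t$, we have $\frac1t\log|r(\theta_t)|\to-\lambda(\theta_\infty)$ $\P$-almost surely. If $a<b$, then $\P$-almost surely $\theta_t\notin N$ for all $t$.
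\end{lemma}

\begin{proof}
In the norm $\|v\|_G^2=v^TG^{-1}v$, we have
\begin{equation}\label{eq contraction}
\|A_{i,\eta}v\|_G^2=\|v\|_G^2-\eta\,(2-\eta G_{ii})\,v_i^2\leq\|v\|_G^2-a\,v_i^2.
\end{equation}
The average over $i$ is at most $(1-a\gamma/n)\|v\|_G^2$, which gives the lower bound. The upper bound follows from $\det A_{i,\eta}=1-\eta G_{ii}$.

Fix $\theta_*\in\Nreg$ and $\delta>0$. A non-zero subspace which is invariant under all $A_{i,\eta}(\theta_*)$ contains some $Ge_i$, and then by (R2) all of them. So these invertible matrices act irreducibly. For iid products from a compact irreducible family of invertible matrices, $\frac1\tau\E\log|A_\tau\cdots A_1v|$ converges to the top Lyapunov exponent, uniformly over unit vectors $v$, see \cite{FK} and \cite[Theorem 4.28]{BQ}. Choose $\tau$ such that the error is below $\delta$.

By \eqref{eq residual}, there is a neighborhood $U$ of $\theta_*$ such that, whenever $\theta_t\in U\setminus N$, the variable $\frac1\tau\log(|r(\theta_{t+\tau})|/|r(\theta_t)|)$ is uniformly bounded and has conditional mean within $2\delta$ of $-\lambda(\theta_*)$. By the strong law for bounded martingale differences, all limit points of $\frac1t\log|r(\theta_t)|$ are within $2\delta$ of $-\lambda(\theta_*)$, almost surely on the event that the run avoids $N$ and $\theta_\infty\in U$. The same argument for the linear recursion at a fixed $\theta\in U\cap N$ gives $|\lambda(\theta)-\lambda(\theta_*)|\leq2\delta$. We cover $\Nreg$ by countably many such sets and let $\delta\to0$.

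If $\theta\notin N$, the analytic map $\eta\mapsto r(\Phi_{i,\eta}(\theta))$ is non-zero at $\eta=0$. It thus has finitely many zeros in $[a,b]$, which proves the last claim.
\end{proof}

\section{The law of the limit of SGD}\label{section results}

\subsection{The dimension formula}

For a fixed schedule, we study the measure
\[
\nu(A)=\P_\xi\big(\theta_t\text{ converges and }\theta_\infty\in A\cap\Nreg\big).
\]
The point $\theta_0$ is arbitrary. As it approaches a regular minimizer, the mass of $\nu$ tends to one uniformly over all schedules (Remark \ref{remark mass}). For $s\geq0$, set
\begin{equation}\label{eq Delta}
\Delta(s)=\max\Big\{\sum_{k\geq2}\alpha_k\ :\ 0\leq\alpha_k\leq d_k,\ \sum_{k\geq2}k\,\alpha_k\leq s\Big\}.
\end{equation}
In words, there are $d_k$ directions of price $k$, and we buy as many as possible with the budget $s$. The function $\Delta$ is piecewise linear, with slopes among $\frac12,\frac13,\dots$, until it reaches its maximum $q-n$ at $s=Q$. Since it is optimal to buy the cheapest directions first,
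\begin{equation}\label{eq dual}
\Delta(s)=\inf_{K\in\{2,3,\dots\}}\frac{s+\kappa_K}K,\qquad\kappa_K=\sum_{k\geq2}(K-k)_+\,d_k,
\end{equation}
and the infimum is attained if $s\leq Q$.

We also consider the information about $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$ which is missing from the limit,
\[
I_t=-\log\pi_t(\xi_{<t},\theta_\infty),\qquad\text{where}\quad\pi_t(\omega,\theta)=\P_\xi\big(\xi_{<t}=\omega\,\big|\,\theta_\infty=\theta\big).
\]

\begin{theorem}\label{theorem main}
Assume that $a<b$. For almost every schedule, the following hold.
\begin{enumerate}
\item For $\nu$-almost every $\theta$, the local dimension exists and
\[
\dim(\nu,\theta)=\Delta\left(\frac{\log n}{\lambda(\theta)}\right).
\]
\item With respect to $\mathcal H^{q-n}$, the measure $\nu$ is singular on the set $\{Q\lambda>\log n\}$ and absolutely continuous on the set $\{Q\lambda<\log n\}$.
\item On the event $\theta_\infty\in\Nreg$, we have $\P_\xi$-almost surely
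\[
\lim_{t\to\infty}\frac{I_t}t=\big(\log n-Q\,\lambda(\theta_\infty)\big)_+.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Given $\xi_{<t}$, the limit lies in a box with $d_k$ sides of length about $e^{-k\lambda t}$ for each $k$. Covering $n^t$ such boxes by balls of radius $e^{-K\lambda t}$ leads to \eqref{eq dual}.

For the lower bound, we compare two runs with independent samples and a common schedule. We cut time into long blocks. Unless the samples of one run in a block are essentially a function of those of the other, the learning rates in this block can steer the two runs independently through their boxes. The pair of positions then acquires a density, which bounds the probability that the limits are close. The chance of avoiding such a block up to time $t$ is hardly larger than the chance $n^{-t}$ of drawing identical samples.
\end{proof}

The complete proof occupies Appendices \ref{appendix local}--\ref{appendix main}.

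\begin{example}
For a linear model, $q=n$ and $Q=0$. The dimension is zero and the limit loses information at the maximal rate $\log n$, as it must.
\end{example}

\begin{example}\label{example network dimension}
For the networks of Example \ref{example network}, $\Delta(s)=s/2$ for $s\leq n(n+1)$. Thus
\[
\dim(\nu,\theta)=\frac{\log n}{2\lambda(\theta)}\qquad\text{where}\qquad\lambda(\theta)\geq\frac{\log n}{n(n+1)}.
\]
By \eqref{eq exponent bounds}, the condition holds if $a\gamma\geq2\log n/(n+1)$. The denominator $2\lambda$ is the slope of $-\log L(\theta_t)$, so the dimension can be read off from the training curve. On the other hand, $q=m$. Hence $\nu$ has a density with respect to the surface measure on $N$ wherever $\lambda<\log n/Q$.
\end{example}

\subsection{Bounds which are independent of the number of parameters}

Define the Witt numbers $M_n(k)$ by $\sum_{j|k}j\,M_n(j)=n^k$. They are the dimensions of the homogeneous parts of the free Lie algebra on $n$ generators. Let $\Delta_n$ be the function \eqref{eq Delta} with $M_n(k)$ in place of $d_k$.

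\begin{theorem}\label{theorem universal}
Every model satisfies $d_k\leq M_{n+1}(k)$ for all $k\geq2$, and hence $\Delta\leq\Delta_{n+1}$. For every $K$ and all sufficiently large $m$, equality holds for $2\leq k\leq K$ if $h_1,\dots,h_n$ are generic polynomials of degree at most $K$. Furthermore, for every $n\geq2$,
\[
\Delta_n(s)\sim\frac{s\,\log n}{\log s}\qquad\text{as }s\to\infty.
\]
\end{theorem}

\begin{proof}
{\bf Upper bound.} Let $\mathfrak f$ be the free Lie algebra on generators $x_{i,k}$ of weight $k$, where $1\leq i\leq n$ and $k\geq1$. By the Poincar\'e--Birkhoff--Witt theorem,
\[
\prod_{k\geq1}(1-z^k)^{\dim\mathfrak f_k}=1-\frac{nz}{1-z}=\frac{1-(n+1)z}{1-z}.
\]
Thus $d_k\leq\dim\mathfrak f_k=M_{n+1}(k)$ for $k\geq2$.

{\bf Equality.} We first show that for every non-zero $\varphi\in\mathfrak f$ of weight at most $K$, there is a model for which the vector field $\varphi(X_{i,k})$ does not vanish at the origin.

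Vector fields form a pre-Lie algebra under the product $V\triangleleft W=DV\,W$. The free pre-Lie algebra $\mathfrak p$ on $x_1,\dots,x_n$ has a basis of rooted trees with vertex labels in $\{1,\dots,n\}$ \cite{CL}, and it is free as a graded Lie algebra, see \cite{Fo} and \cite[Corollary 5.3]{Ch}. Put $x_{i,1}=x_i$ and $x_{i,k+1}=x_i\triangleleft x_{i,k}$. Sending $x_i$ to the field $z\,\partial_z$ on $\R$ and the other generators to zero annihilates all commutators and all $x_{j,k}$ with $j\neq i$, but not $x_{i,k}$. So the homogeneous elements $x_{i,k}$ are linearly independent modulo $[\mathfrak p,\mathfrak p]$. They therefore belong to a free generating set, and $\mathfrak f$ embeds into $\mathfrak p$.

Choose a tree which occurs in $\varphi$. Take one variable $z_v$ for each of its vertices, and let
\[
V_i=\sum_{v\text{ with label }i}\Big(\prod_{v'\text{ child of }v}z_{v'}\Big)\partial_{z_v}.
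\]
By induction from the leaves, the vector field associated with a tree has a non-zero $v$-component at the origin exactly if that tree is the subtree rooted at $v$. Hence $\varphi$, evaluated on $V_1,\dots,V_n$, is non-zero at the origin. (This is Butcher's classical argument for elementary differentials.)

To obtain gradients, write $\theta=(\alpha,\beta)$ and $z=\alpha+\sqrt{-1}\,\beta$, and set $h_i=\frac12(\alpha-\sqrt{-1}\,\beta)\cdot V_i(z)$. The linear map $\theta\mapsto z$ sends $\nabla h_i$ to $V_i$ and respects $\triangleleft$. So $\varphi(X_{i,k})(0)\neq0$ for this complex model. This vector is a polynomial in the Taylor coefficients of order at most $K$. It is therefore also non-zero for some real polynomials $h_i$ of degree at most $K$.

If we add models in separate variables, their fields $X_{i,k}$ form direct sums. A finite sum thus makes the map $\varphi\mapsto\varphi(X_{i,k})(0)$ injective on $\mathfrak f_1\oplus\dots\oplus\mathfrak f_K$. This condition is Zariski open and survives the addition of further variables.

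{\bf Asymptotics.} We have $kM_n(k)\sim n^k$. The first price $K$ whose directions cannot all be bought with the budget $s$ satisfies $K=\log s/\log n+O(1)$ and $\kappa_K=O(M_n(K-1))=O(s/K)$. For this $K$, we have $\Delta_n(s)=(s+\kappa_K)/K$.
\end{proof}

\begin{remark}\label{remark sharp}
We may multiply a model with maximal $d_2,\dots,d_K$ by a small constant and add linear functions of $n$ new variables. This preserves maximality and brings $G$ close to any prescribed positive definite matrix. So the bound $\Delta_{n+1}(s)$ cannot be improved by knowledge of $G$. If $n$ and $G$ are fixed and $a,b$ are of order $\eta\to0$, then $s$ is of order $1/\eta$ by \eqref{eq exponent bounds}, and the largest possible dimension is of order $1/(\eta|\log\eta|)$. Once $m-n$ exceeds $\Delta_{n+1}(s)$, the law of the limit is singular on $N$ for every architecture.
\end{remark}

\subsection{Constant learning rates}

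At a constant learning rate, each map $\Phi_{i,\eta}$ moves points along a fixed family of curves. Only $n$ vector fields are then involved, in place of the infinite family $X_{i,k}$.

\begin{theorem}\label{theorem constant}
Assume that $\eta_t\equiv a=b$. Then for $\nu$-almost every $\theta$, the upper local dimension of $\nu$ at $\theta$ is at most $\Delta_n(s(\theta))$.
\end{theorem}

The proof is given in Appendix \ref{appendix constant}.

\begin{remark}
Since $M_n(2)=n(n-1)/2$, we have $\Delta_n(s)<\Delta_{n+1}(s)$ for all $s>n(n-1)$. By Remark \ref{remark sharp}, the formula of Theorem \ref{theorem main} is therefore false in general for $a=b$. For large $s$, the bounds for varying and constant learning rates differ by the factor $\log(n+1)/\log n$, no matter how short the interval $[a,b]$ is.
\end{remark}

\section{Conclusion}\label{section conclusion}

The low rank of realistic gradient noise does not confine SGD to a low-dimensional manifold. The effective constraint is one of entropy: SGD generates $\log n$ units per step, and filling a direction of weight $k$ uses $k\lambda$ of them. For sufficiently overparametrized models, the entropy runs out before the manifold of minimizers is filled.

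We leave several questions open.
\begin{enumerate}
\item For constant learning rates, we only have an upper bound. We expect the formula of Theorem \ref{theorem main} to hold for almost every constant rate if $d_k$ is computed from the fields $V_i$ of Appendix \ref{appendix constant}. Our method needs fresh parameters at every scale and does not apply.
\item We do not know whether $\nu$ is singular on the set where $Q\lambda=\log n$.
\item Mini-batches, random reshuffling and momentum change both the entropy and the available directions. The analogue of Lemma \ref{lemma ideal} would have to be established in each case.
\item Our results are asymptotic. It would be useful to know at which scales they become visible, and whether the order of the samples can be decoded efficiently in the singular regime.
\end{enumerate}

\appendix

\section{Auxiliary observations on SGD close to a regular minimizer}\label{appendix local}

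Throughout the appendices, we fix $\theta_*\in\Nreg$. We write $G=G(\theta_*)$ and denote by $\Pi_\theta$ the orthogonal projection onto $T_\theta N$.

\subsection{The end of a run}

Let $R_\tau$ be the number of intervals $[kn,(k+1)n)\subseteq[0,\tau)$ on which the indices read $1,2,\dots,n$. We call these intervals {\em sweeps}, and set $\alpha=n^{-n-1}$. The sequence $\xi$ is {\em $t$-typical} if $|R_\tau-\alpha\tau|\leq\tau^{2/3}$ for all $\tau\geq t$. By Hoeffding's inequality, $\xi$ is almost surely $t$-typical for some $t$.

\begin{lemma}\label{lemma tail}
For every $\eps_1>0$, there is a neighborhood $U_1$ of $\theta_*$ such that the following holds for all large $t$, all $t$-typical $\xi$ and all schedules. If SGD is started at time $t$ in
\[
O_t=\big\{\theta\in U_1:|r(\theta)|<e^{-t^{3/4}}\big\},
\]
then it converges to a point of $\Nreg$. The map $\Theta:\theta_t\mapsto\theta_\infty$ is $C^1$ on $O_t$, and $\|D\Theta-\Pi_{\theta_*}\|\leq\eps_1$.
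\end{lemma}

\begin{proof}
By \eqref{eq contraction}, a product $A_{n,\eta_n}\cdots A_{1,\eta_1}$ at $\theta_*$ can only preserve $\|v\|_G$ if successively $v_1=\dots=v_n=0$. By compactness, all these products have norm at most $e^{-2c_1}$ for some $c_1>0$. Take a ball around $\theta_*$ which meets $N$ only in regular points. By \eqref{eq residual}, it can be chosen so small that within it, each step multiplies $\|r\|_G$ by at most $e^{\alpha c_1/2}$ and each sweep by at most $e^{-c_1}$. Let $U_1$ be the concentric ball of half the radius.

There are at least $\alpha(\tau-t)-2t^{2/3}-(\tau-t)^{2/3}-1$ sweeps in $[t,\tau)$. As long as the run stays in the larger ball, we thus have
\[
|r(\theta_\tau)|\leq\sigma_t\,e^{-c(\tau-t)},\qquad\sigma_t=Ce^{2c_1t^{2/3}-t^{3/4}}\to0.
\]
The steps have length $O(|r|)$. So for large $t$ the run never leaves this ball, and $|\theta_\tau-\theta_\infty|\leq C\sigma_te^{-c(\tau-t)}$.

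Write $D\Phi_{\xi_\tau,\eta_\tau}(\theta_\tau)=S_\tau+e_\tau$, where $S_\tau=I-\eta_\tau(\nabla h_{\xi_\tau}\nabla h_{\xi_\tau}^T)(\theta_\infty)$. Then $\|S_\tau\|\leq1$ and $\|e_\tau\|\leq C\sigma_te^{-c(\tau-t)}$. The Jacobian $J_\tau$ of $\theta_t\mapsto\theta_\tau$ therefore satisfies $\|J_\tau\|\leq2$ and
\[
J_\tau=S_{\tau-1}\cdots S_t+\sum_{j=t}^{\tau-1}S_{\tau-1}\cdots S_{j+1}\,e_jJ_j.
\]
The $S_\tau$ fix $T_{\theta_\infty}N$. On the normal space, $Dr(\theta_\infty)$ conjugates them to $A_{\xi_\tau,\eta_\tau}(\theta_\infty)$. Counting sweeps as before, $S_{\tau-1}\cdots S_j\to\Pi_{\theta_\infty}$ as $\tau\to\infty$ for each $j$, uniformly on $O_t$. Hence $J_\tau$ converges uniformly to $\Pi_{\theta_\infty}+O(\sigma_t)$. The claim follows if the ball is small enough.
\end{proof}

\begin{remark}\label{remark mass}
For fixed $t$, we have $\theta_t\in O_t$ for all indices and schedules if $\theta_0$ is close enough to $\theta_*$. Hence $\nu(\Nreg)\to1$ as $\theta_0\to\theta_*$.
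\end{remark}

\subsection{Anisotropic blow-up}

By (R1), we can choose fields $Y_1,\dots,Y_q$ among the $X_{i,k}$ and their brackets, of weights $w_1\leq\dots\leq w_q$, such that those of weight at most $k$ form a basis of $\D_k$ near $\theta_*$. We take $Y_j=\nabla h_j$ for $j\leq n$. The weight $k\geq2$ occurs $d_k$ times, and
\[
[Y_i,Y_j]=\sum_{l:\,w_l\leq w_i+w_j}c_{ij}^l\,Y_l
\]
with smooth coefficients. In particular, $\D_{w_q}$ is integrable. For $p$ close to $\theta_*$ and small $\rho>0$, the time-one flow
\[
\Psi_{p,\rho}(z)=\exp\Big(\sum_{j=1}^q\rho^{w_j}z_jY_j\Big)p,\qquad z=(z',z'')\in\R^n\times\R^{q-n},
\]
embeds any given bounded set of $z$ into the leaf through $p$. In the following lemma, convergence is locally uniform with all derivatives as $(p,\rho)\to(\theta_*,0)$. The variable $z_j$ is given the degree $w_j$. We write
\[
E_{i,u}(\theta)=\theta+u\,\nabla h_i(\theta).
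\]

\begin{lemma}\label{lemma blow-up}
The following are true.
\begin{enumerate}
\item The pull-back $\Psi_{p,\rho}^*(\rho^kX_{i,k})$ converges to a field $\hat X_{i,k}$ whose $j$-th component is a homogeneous polynomial of degree $w_j-k$. Its $z'$-component is $e_i$ if $k=1$ and zero otherwise. The $\hat X_{i,k}$ and their brackets span $\R^q$ at every point.
\item The map $(u,z)\mapsto\Psi_{p,\rho}^{-1}\circ E_{i,\rho u}\circ\Psi_{p,\rho}(z)$ converges to a polynomial $\hat E_{i,u}(z)$. Each $\hat E_{i,u}$ is a diffeomorphism with $z'$-component $z'+ue_i$, and
\[
\hat E_{i,0}=\mathrm{id},\qquad\partial_u\hat E_{i,u}=D\hat E_{i,u}\,\hat W_{i,u},\qquad\hat W_{i,u}=\sum_{k=1}^{w_q}(-u)^{k-1}\hat X_{i,k}.
\]
\item The function $\rho^{-1}\big(r\circ\Psi_{p,\rho}-r(p)\big)$ converges to $Gz'$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} Let $\beta(\tau)$ be the matrix of the differential of $z\mapsto\Psi_{p,\rho}(\tau z)$ with respect to the frame $\rho^{w_l}Y_l$. Comparing mixed derivatives in $\tau$ and $z$ gives
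\[
\dot\beta=I-S\beta,\qquad\beta(0)=0,\qquad S_{lj}=\sum_iz_i\,\rho^{w_i+w_j-w_l}\,c_{ij}^l\big(\Psi_{p,\rho}(\tau z)\big).
\]
No negative power of $\rho$ occurs, so $S$ converges to the matrix $\hat S_{lj}=\sum_{i:\,w_i=w_l-w_j}z_i\,c_{ij}^l(\theta_*)$. This entry vanishes unless $w_l>w_j$ and is homogeneous of degree $w_l-w_j$. Thus $\beta(1)$ converges to the unipotent matrix $\sum_k(-\hat S)^k/(k+1)!$. The columns $\hat Y_j$ of its inverse are the limits of $\Psi_{p,\rho}^*(\rho^{w_j}Y_j)$. They form a basis at every point, and their $l$-th components are homogeneous of degree $w_l-w_j$.

If $Y=\sum_{w_j\leq k}\phi_jY_j$ is any smooth section of $\D_k$, it follows that $\Psi_{p,\rho}^*(\rho^kY)\to\sum_{w_j=k}\phi_j(\theta_*)\hat Y_j$. This applies to $X_{i,k}$. Brackets pass to the limit, so each $\hat Y_j$ lies in the Lie algebra generated by the $\hat X_{i,k}$.

{\bf Second claim.} We have $\partial_uE_{i,u}=DE_{i,u}\,W_{i,u}$ for
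\[
W_{i,u}=(I+uH_i)^{-1}\nabla h_i=\sum_{k=1}^{w_q}(-u)^{k-1}X_{i,k}+(-u)^{w_q}H_i^{w_q}W_{i,u}.
\]
Equivalently, $E_{i,u}^{-1}$ is the flow of the time-dependent field $-W_{i,u}$. By the Cayley--Hamilton theorem, $W_{i,u}$ and $H_i^{w_q}W_{i,u}$ lie in the span of the $X_{i,k}$, hence in $\D_{w_q}$. So $E_{i,u}$ preserves the leaves, and $\Psi_{p,\rho}^*(\rho W_{i,\rho u})\to\hat W_{i,u}$, since the remainder carries a spare factor $\rho$. Each component of $\hat W_{i,u}$ is a polynomial in $u$ and in variables of lower degree. Its flow and the inverse flow are therefore global and polynomial. Convergence of the fields implies convergence of the flows.

{\bf Third claim.} This follows from $\Psi_{p,\rho}(z)=p+\rho\sum_{j\leq n}z_j\nabla h_j(p)+O(\rho^2)$.
\end{proof}

\begin{lemma}\label{lemma box}
There is $C_1$ such that the following holds for $p$ close to $\theta_*$ and small $\rho$. If $\theta_t=p$ and $C_1\sum_{\tau\geq t}|r(\theta_\tau)|\leq\rho$, then
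\[
\theta_\infty\in N\cap\Psi_{p,\rho}([-1,1]^q).
\]
This set lies in a submanifold of dimension $q-n$. For every $K\geq2$, it can be covered by $C_K\,\rho^{-\kappa_K}$ balls of radius $\rho^K$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma blow-up}, the map $E_{i,\rho u}$ with $|u|\leq1$ moves points of $[-1,1]^q$ by at most $C|u|$ in the chart $\Psi_{p,\rho}$. A step of SGD is such a map with $|u|\leq b|r|/\rho$. For large $C_1$, the total displacement is therefore at most one.

The set $\Psi_{p,\rho}([-1,1]^q)$ is the image of the box $\prod_j[-\rho^{w_j},\rho^{w_j}]$ under $\Psi_{p,1}$. On this box, $\partial_{z'}(r\circ\Psi_{p,1})$ is close to $G$. So the zeros of $r\circ\Psi_{p,1}$ lie in a submanifold of dimension $q-n$, and any two satisfy $|z'-\tilde z'|\leq C|z''-\tilde z''|$. It remains to cover the range of $z''$ by cubes of side $c\rho^K$.
\end{proof}

\section{Two runs with common learning rates}\label{appendix two runs}

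Suppose that $r(p)=\rho v$ with $|v|=1$. By Lemma \ref{lemma blow-up}, the map $\Phi_{i,\eta}$ is approximated in the chart $\Psi_{p,\rho}$ by
\[
\hat\Phi^v_{i,\eta}(z)=\hat E_{i,-\eta\varrho_i(z)}(z),\qquad\varrho(z)=v+Gz'.
\]
The error tends to zero as $p\to\theta_*$, locally uniformly in $(\eta,z)$ with all derivatives. Note that $\varrho\circ\hat\Phi^v_{i,\eta}=A_{i,\eta}\,\varrho$. By the chain rule, $\partial_\eta\hat\Phi=-\varrho_i\,D\hat E\,\hat W$ and $D\hat\Phi\,\hat W=(1-\eta G_{ii})\,D\hat E\,\hat W$. Hence
\begin{equation}\label{eq Z}
Z^v_i(\eta):=-\big(D\hat\Phi^v_{i,\eta}\big)^{-1}\partial_\eta\hat\Phi^v_{i,\eta}=\frac1{1-\eta G_{ii}}\sum_{k=1}^{w_q}\eta^{k-1}Z_{i,k},\qquad Z_{i,k}=\varrho_i^k\,\hat X_{i,k}.
\end{equation}
Let $\mathfrak g^v$ be the Lie algebra generated by the $Z_{i,k}$, or equivalently by the Taylor coefficients of the $Z_i^v(\eta)$ at $\eta=0$.

\begin{lemma}\label{lemma ideal}
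Let $\mathfrak i$ be an ideal of $\mathfrak g^v$ which contains $Z_{j,1}-Z_{j',1}$ for some $j\neq j'$. Then the fields in $\mathfrak i$ span $\R^q$ at every point $z$ with $\varrho(z)\neq0$.
\end{lemma}

\begin{proof}
The $l$-th component of every field in $\mathfrak g^v$ is a polynomial of degree at most $w_l$. Such fields act linearly on the finite-dimensional space of polynomials of degree at most $w_q$. So $\mathfrak g^v$ is finite-dimensional and consists of complete fields. It integrates to the action of a connected Lie group $\Gamma$, and $\mathfrak i$ integrates to a normal subgroup $\Gamma_0$.

{\bf Step 1.} Let $P_{ij}=Ge_ie_j^T$. The map $\varrho$ sends $Z_{i,1}$ to the linear field $P_{ii}$, and $Z_{i,k}$ to zero for $k\geq2$. For $i\neq j$, we compute
\[
[P_{ii},P_{jj}]=G_{ij}\,(P_{ij}-P_{ji}),\qquad[P_{ii},P_{ij}-P_{ji}]=G_{ii}\,(P_{ij}+P_{ji})-2G_{ij}P_{ii}.
\]
By (R2), the $P_{ii}$ generate $\mathfrak{gl}_n$. The image of $\mathfrak i$ is an ideal which contains the non-scalar matrix $P_{jj}-P_{j'j'}$, so it contains $\mathfrak{sl}_n$. Since $n\geq2$, it follows that $\varrho(\Gamma_0z)=\R^n\setminus\{0\}$.

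{\bf Step 2.} For each $i$, the orbit $\Gamma_0z$ thus contains a point where $\varrho_i=0$. This point is fixed by the flow of $Z_{i,k}$. The flow permutes the orbits of the normal subgroup $\Gamma_0$, so it preserves $\Gamma_0z$. As these flows generate $\Gamma$, we find that $\Gamma z=\Gamma_0z$.

The orbit also contains a point where no $\varrho_i$ vanishes. Multiplying vector fields by non-vanishing functions does not change the span of the fields and their brackets. So $\mathfrak g^v$ spans $\R^q$ at this point by Lemma \ref{lemma blow-up}. Hence $\Gamma z=\Gamma_0z$ is open, which is the claim.
\end{proof}

We call a pair of words $\omega,\tilde\omega$ of equal length in the letters $1,\dots,n$ {\em separating} if
\begin{itemize}
\item each of them contains every letter, and
\item there are positions $\tau,\tau'$ with $\omega_\tau=\omega_{\tau'}$ but $\tilde\omega_\tau\neq\tilde\omega_{\tau'}$.
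\end{itemize}
For words of length $T$ and unit vectors $v,\tilde v$, we define a polynomial map $\hat F:\R^T\to\R^{2q}$ by
\[
\hat F(\eta_1,\dots,\eta_T)=\Big(\hat\Phi^v_{\omega_T,\eta_T}\circ\dots\circ\hat\Phi^v_{\omega_1,\eta_1}(0),\ \hat\Phi^{\tilde v}_{\tilde\omega_T,\eta_T}\circ\dots\circ\hat\Phi^{\tilde v}_{\tilde\omega_1,\eta_1}(0)\Big).
\]

\begin{lemma}\label{lemma rank}
If $(\omega,\tilde\omega)$ is separating on each of $2q$ disjoint intervals of positions, then $D\hat F$ has rank $2q$ almost everywhere.
\end{lemma}

\begin{proof}
{\bf Step 1.} Consider one of the intervals. Let $\mathfrak l$ be the Lie algebra on $\R^{2q}$ generated by the Taylor coefficients of the fields $(Z^v_i(\eta),Z^{\tilde v}_j(\eta))$, where $(i,j)$ runs over the pairs $(\omega_\tau,\tilde\omega_\tau)$ in the interval. Every letter occurs, so $\mathfrak l$ projects onto $\mathfrak g^v$ and onto $\mathfrak g^{\tilde v}$. Therefore $\{Z:(0,Z)\in\mathfrak l\}$ is an ideal of $\mathfrak g^{\tilde v}$. It contains some $Z_{j,1}-Z_{j',1}$, because pairs $(i,j)$ and $(i,j')$ with $j\neq j'$ occur. We apply Lemma \ref{lemma ideal} to this ideal and to $\mathfrak g^v$ itself. It shows that $\mathfrak l$ spans $\R^{2q}$ wherever both residual vectors $\varrho,\tilde\varrho$ are non-zero.

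{\bf Step 2.} Appending letters cannot decrease the maximal rank, since the new learning rates can be set to zero. Let $F_-$ and $F_+$ be the maps which correspond to the words up to the beginning and the end of the interval. It suffices to exclude that they have the same maximal rank $k<2q$.

Suppose they do. Choose a point $\bar\eta$ where $F_-$ has rank $k$, so close to zero that both residual vectors at $F_-(\bar\eta)$ are non-zero. Then $F_+$ has constant rank $k$ near $(\bar\eta,0)$. It maps a neighborhood of this point onto a $k$-dimensional submanifold $\Sigma$, and $F_-=F_+(\cdot,0)$ is a submersion into $\Sigma$ near $\bar\eta$. Let all but one of the new learning rates be zero. We see that, near $F_-(\bar\eta)$, the map $(\hat\Phi^v_{i,\eta},\hat\Phi^{\tilde v}_{j,\eta})$ sends $\Sigma$ into itself for small $\eta$ and each pair $(i,j)$ in the interval. By \eqref{eq Z}, the generators of $\mathfrak l$ are tangent to $\Sigma$. Then all of $\mathfrak l$ is tangent to $\Sigma$, which contradicts Step 1.
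\end{proof}

We now return to the original dynamics.

\begin{lemma}\label{lemma active}
Let $a<b$ and $\delta>0$. There are $T\in\mathbb N$ with $n^{\delta T}\geq2$, a set $\mathcal C$ of more than $(1-\delta)n^T$ words of length $T$, a constant $C$ and a neighborhood $U_2$ of $\theta_*$ with the following property.

Run SGD for a block of $T$ steps from two points $p,\tilde p\in U_2\setminus N$, with independent random words $\omega,\tilde\omega$ and common random learning rates. There is an event, on which we call the block {\em active}, such that:
\begin{enumerate}
\item The block is not active if $\omega=\tilde\omega$, and
\[
\P\big(\omega,\tilde\omega\in\mathcal C\text{ and the block is not active}\big)\leq n^{-(1-\delta)T}.
\]
\item The end points are $\Psi_{p,|r(p)|}(z)$ and $\Psi_{\tilde p,|r(\tilde p)|}(\tilde z)$ for some $(z,\tilde z)\in[-C,C]^{2q}$. For any fixed words, the law of $(z,\tilde z)$, restricted to the event that the block is active, has a density bounded by $C$.
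\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\ell^2$ and cut the block into $\ell$ intervals of length $\ell$. Let $\mathcal C$ consist of the words which contain every letter in every interval. Its complement has probability at most $n\ell(1-1/n)^\ell$, which tends to zero as $\ell\to\infty$.

Call a pair of words {\em good} if it is separating on at least $2q$ of the intervals. If $\omega,\tilde\omega\in\mathcal C$ are not separating on an interval, then on that interval $\tilde\omega$ arises from $\omega$ by one of the $n^n$ maps of the alphabet. The probability that $\omega,\tilde\omega\in\mathcal C$ and the pair is not good is thus at most $2^\ell n^{n\ell}n^{2q\ell}\,n^{-T}$. We fix $\ell$ so large that this bound plus $n^{-T}$ is at most $n^{-(1-\delta)T}$, and that the conditions on $T$ and $\mathcal C$ hold.

Denote by $\mathrm{Jac}\,\hat F$ the largest absolute value of a $2q\times2q$ minor of $D\hat F$. For a good pair, it is positive almost everywhere by Lemma \ref{lemma rank}, and it is jointly continuous in $(v,\tilde v,\eta)$. By compactness of the spheres, there is $c_2>0$ such that
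\[
\P\big(\mathrm{Jac}\,\hat F\leq2c_2\big)\leq n^{-T}\qquad\text{for all good pairs and all }v,\tilde v.
\]
Let $F:[a,b]^T\to\R^{2q}$ be the true map from the learning rates to $(z,\tilde z)$. If $U_2$ is small, $F$ is uniformly $C^2$-close to $\hat F$, and in particular $|\mathrm{Jac}\,F-\mathrm{Jac}\,\hat F|\leq c_2$. We call the block active if the pair is good and $\mathrm{Jac}\,F\geq c_2$. The first claim follows.

For the second, cut $[a,b]^T$ into small cubes whose size depends only on $c_2$ and the $C^2$-bound for $F$. On each cube which meets $\{\mathrm{Jac}\,F\geq c_2\}$, one square submatrix of $DF$ stays close to a fixed invertible matrix. So $F$ is injective there in the corresponding $2q$ variables, with Jacobian determinant at least $c_2/2$ in absolute value. A change of variables and Fubini's theorem bound the density on each cube, and we sum over the cubes.
\end{proof}

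\section{Proof of Theorem \ref{theorem main}: The dimension formula}\label{appendix main}

We first localize. The linear map $z''\mapsto\Pi_{\theta_*}\sum_{j>n}z_jY_j(\theta_*)$ is injective, because $Y_1,\dots,Y_n$ span the normal space. We can therefore fix $\eps_1$ in Lemma \ref{lemma tail} so small that
\begin{equation}\label{eq lower lipschitz}
\big|\Theta\circ\Psi_{p,1}(z',z'')-\Theta\circ\Psi_{p,1}(z',\tilde z'')\big|\geq c\,|z''-\tilde z''|
\end{equation}
for $p$ close to $\theta_*$, on every sufficiently small box around the origin which $\Psi_{p,1}$ maps into $O_t$.

Let $0<\delta<\min\{1/4,\lambda(\theta_*)/2\}$ and $\lambda_\pm=\lambda(\theta_*)\pm2\delta$. Take $T$, $\mathcal C$ and $U_2$ from Lemma \ref{lemma active}. Choose an open neighborhood $U$ of $\theta_*$ with closure in $U_1\cap U_2$ such that Lemma \ref{lemma box} and \eqref{eq lower lipschitz} apply for $p\in U$, and $|\lambda-\lambda(\theta_*)|<\delta$ on $U\cap N$. The $k$-th {\em block} is the time interval $[kT,(k+1)T)$.

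For large $t_0=k_0T$, let $\Good$ be the event that $\xi$ is $t_0$-typical, that $\theta_\infty\in U$, and that for all $t\geq t_0$
\begin{equation}\label{eq good}
\begin{gathered}
\theta_t\in U,\qquad e^{-\lambda_+t}\leq|r(\theta_t)|\leq e^{-\lambda_-t},\\
\text{at most $\delta t/T$ of the blocks in $[0,t)$ carry a word outside $\mathcal C$.}
\end{gathered}
\end{equation}
By Lemma \ref{lemma exponent} and the law of large numbers, these events exhaust $\{\theta_\infty\in U\cap N\}$ up to a $\P$-null set as $t_0\to\infty$. For a fixed schedule, let
\[
\mu(A)=\P_\xi\big(\Good\cap\{\theta_\infty\in A\}\big)\leq\nu(A).
\]
Constants may depend on all of these choices.

\begin{lemma}\label{lemma cover}
Fix a schedule and $K\geq2$. For $t\geq t_0$, let $\square_t(\theta)$ be the cube which contains $\theta$ in a grid of cubes of diameter $e^{-K\lambda_-t}$. On $\Good$, the pair $(\xi_{<t},\square_t(\theta_\infty))$ takes at most $Cn^te^{\kappa_K\lambda_-t}$ values. Furthermore, $\mu$ is carried by finitely many submanifolds of dimension $q-n$.
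\end{lemma}

\begin{proof}
The word $\xi_{<t}$ determines $\theta_t$. We apply Lemma \ref{lemma box} with $p=\theta_t$ and $\rho=Ce^{-\lambda_-t}$. For the last statement, we take $t=t_0$.
\end{proof}

Consider now a second run with the same random schedule and independent indices. We mark its objects by a tilde.

\begin{lemma}\label{lemma energy}
Let $\beta_{n+1},\dots,\beta_q\in[0,1]$ and $\beta=\sum_{j>n}\beta_j$. Assume that
\[
\chi:=(1-4\delta)\log n-\lambda_+\sum_{j>n}\beta_jw_j>0.
\]
Then for all $t\geq0$ and $\eps>0$,
\[
\P\big(\Good\cap\tilde\Good\cap\{\xi_{<t}=\tilde\xi_{<t}\}\cap\{|\theta_\infty-\tilde\theta_\infty|\leq\eps\}\big)\leq C\,e^{-\chi t}\,\eps^\beta.
\]
\end{lemma}

\begin{proof}
{\bf Waiting for an active block.} For $k\geq k_0$, let $\Omega_k$ be the event that both runs satisfy \eqref{eq good} at all times in $[t_0,kT]$ and that none of the blocks $k_0,\dots,k-1$ is active. This event is determined by the first $kT$ steps. On $\Omega_k$, both words lie in $\mathcal C$ for at least $(1-2\delta)k-k_0$ of these blocks. We sum over the possible sets of such blocks and apply Lemma \ref{lemma active} to each block, conditionally on the past. This gives
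\begin{equation}\label{eq waiting}
\P(\Omega_k)\leq2^k\,n^{-(1-\delta)T\,((1-2\delta)k-k_0)}\leq C\,n^{-(1-4\delta)kT}.
\end{equation}
In particular, almost surely on $\Good\cap\tilde\Good$ there is a first active block $k\geq k_0$. If $\xi_{<t}=\tilde\xi_{<t}$, then $(k+1)T>t$.

{\bf Using the active block.} Condition on the entire sequences $\xi,\tilde\xi$ and on all learning rates outside the $k$-th block. We may assume that $\Omega_k$ holds and that both sequences are $t_0$-typical. The conditioning fixes the points $p=\theta_{kT}$ and $\tilde p=\tilde\theta_{kT}$, and hence $\rho=|r(p)|$ and $\tilde\rho=|r(\tilde p)|$. It also fixes the maps $\Theta,\tilde\Theta$ of Lemma \ref{lemma tail} which start at time $(k+1)T$. Since $\rho,\tilde\rho\leq e^{-\lambda_-kT}$ and $t_0$ is large, the charts $\Psi_{p,\rho}$ and $\Psi_{\tilde p,\tilde\rho}$ map $[-C,C]^q$ into $O_{(k+1)T}$.

By Lemma \ref{lemma active}, the conditional probability that the block is active and $|\theta_\infty-\tilde\theta_\infty|\leq\eps$ is at most a constant times the volume of
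\[
\big\{(z,\tilde z)\in[-C,C]^{2q}:\ |\Theta\circ\Psi_{p,\rho}(z)-\tilde\Theta\circ\Psi_{\tilde p,\tilde\rho}(\tilde z)|\leq\eps\big\}.
\]
If $\tilde z$ and $z'$ are fixed, \eqref{eq lower lipschitz} confines each $z_j$ with $j>n$ to an interval of length $C\eps\rho^{-w_j}$. Since $\rho\geq e^{-\lambda_+kT}$, the volume is at most
\[
C\prod_{j>n}\min\big\{1,\eps\rho^{-w_j}\big\}\leq C\,\eps^\beta\exp\Big(\lambda_+kT\sum_{j>n}\beta_jw_j\Big).
\]
Together with \eqref{eq waiting}, this bounds the contribution of the $k$-th block by $C\eps^\beta e^{-\chi kT}$. We sum over all $k$ with $(k+1)T>t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
For each $l\in\mathbb N$, we cover $\Nreg$ by countably many sets $U$ as above with $\delta\leq1/l$. In total, only countably many events $\Good$ are used. By Fubini's theorem, they exhaust $\{\theta_\infty\in\Nreg\}$ up to a $\P_\xi$-null set for each $l$ and almost every schedule. On $\Good$, we have $|\lambda_\pm-\lambda(\theta_\infty)|\leq3\delta$. It therefore suffices to prove estimates on $\Good$ which become sharp as $\delta\to0$.

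{\bf Dimension.} By Lemma \ref{lemma cover}, $\mu$ is carried by a set of upper box dimension at most $(\log n/\lambda_-+\kappa_K)/K$ for every $K$. By \eqref{eq dual}, its upper local dimension is almost everywhere at most $\Delta(\log n/\lambda_-)$.

Lemma \ref{lemma energy} with $t=0$ states that $\E\int\mu(B_\eps(\theta))\,d\mu(\theta)\leq C\eps^\beta$, where the expectation is over the schedule. Hence
\[
\sum_{j\geq1}j^{-2}\,2^{j\beta}\,\mu\big(B_{2^{-j}}(\theta)\big)<\infty
\]
for almost every schedule and $\mu$-almost every $\theta$, and the lower local dimension is at least $\beta$. By \eqref{eq Delta}, we can take $\beta=\Delta(s')$ for any rational $0\leq s'<(1-4\delta)\log n/\lambda_+$. Both bounds pass from $\mu$ to $\nu$. As $\Delta$ is continuous, the first claim follows.

{\bf Singularity and absolute continuity.} Where $s<Q$, the local dimension $\Delta(s)$ is less than $q-n$, so $\nu$ is singular there. Where $s>Q$, we have $\chi>0$ for the choice $\beta_j\equiv1$ once $\delta$ is small. By Fatou's lemma, $\liminf_{\eps\to0}\eps^{n-q}\mu(B_\eps(\theta))<\infty$ for almost every schedule and $\mu$-almost every $\theta$. By the last part of Lemma \ref{lemma cover}, $\mu\ll\mathcal H^{q-n}$.

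{\bf Upper bound for $I_t$.} Given $\theta_\infty$, the conditional expectation of $1_\Good\,e^{I_t}$ is at most the number of words which occur on $\Good$ together with the cube $\square_t(\theta_\infty)$. Summing over the cubes and using Lemma \ref{lemma cover}, we obtain
\[
\E_\xi\left[\frac{1_\Good\,e^{I_t}}{\nu(\square_t(\theta_\infty))}\right]\leq Cn^te^{\kappa_K\lambda_-t}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely on $\Good$ we have $e^{I_t}\leq t^2n^te^{\kappa_K\lambda_-t}\,\nu(\square_t(\theta_\infty))$ for all large $t$. We insert the local dimension and let $\delta\to0$ to find
\[
\limsup_{t\to\infty}\frac{I_t}t\leq\lambda\,\big(s+\kappa_K-K\Delta(s)\big),
\]
where $\lambda$ and $s$ are evaluated at $\theta_\infty$. If $s\leq Q$, the right hand side vanishes for a suitable $K$, and we are done since $I_t\geq0$. If $s>Q$ and $K>w_q$, then $\kappa_K=K(q-n)-Q$, and the right hand side equals $\log n-Q\lambda$.

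{\bf Lower bound for $I_t$.} Assume that $s>Q$, and take $\beta_j\equiv1$ and $\delta$ small. For a word $\omega$ of length $t$, let $\mu_\omega$ be the law of $\theta_\infty$ restricted to $\Good\cap\{\xi_{<t}=\omega\}$, and set
\[
g_\omega(\theta)=\liminf_{\eps\to0}\eps^{n-q}\mu_\omega(B_\eps(\theta)).
\]
Lemma \ref{lemma energy} and Fatou's lemma give $\E[1_\Good\,g_{\xi_{<t}}(\theta_\infty)]\leq Ce^{-\chi t}$. So almost surely on $\Good$, we have $g_{\xi_{<t}}(\theta_\infty)\leq t^2e^{-\chi t}$ for all large $t$. Since $\nu\geq\mu$, for $\mu$-almost every $\theta$ there is $c(\theta)>0$ such that $\nu(B_\eps(\theta))\geq c(\theta)\,\eps^{q-n}$ for small $\eps$. Consequently
\[
e^{-I_t}\ \P_\xi\big(\Good\,\big|\,\xi_{<t},\theta_\infty\big)=\frac{d\mu_{\xi_{<t}}}{d\nu}(\theta_\infty)\leq\frac{t^2e^{-\chi t}}{c(\theta_\infty)}.
\]
By martingale convergence, the conditional probability tends to one on $\Good$. Thus $\liminf I_t/t\geq\chi$, and $\chi\to\log n-Q\lambda(\theta_\infty)$ as $\delta\to0$.
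\end{proof}

\section{Proof of Theorem \ref{theorem constant}: Constant learning rates}\label{appendix constant}

Let $\eta=a=b$ and $\Phi_i=\Phi_{i,\eta}$.

\begin{lemma}\label{lemma curves}
There are analytic vector fields $V_1,\dots,V_n$ near $\theta_*$ with $V_i(\theta_*)=\nabla h_i(\theta_*)$ such that, for $\theta$ close to $\theta_*$, we have $\Phi_i(\theta)=\exp(uV_i)\,\theta$ for some $|u|\leq C|r_i(\theta)|$.
\end{lemma}

\begin{proof}
On a small complex neighborhood of $\theta_*$, the function $r_i\circ\Phi_i$ is the product of $r_i$ and a factor close to $1-\eta G_{ii}\in(0,1)$. Since $|\Phi_i-\mathrm{id}|\leq C|r_i|$, the iterates $\Phi_i^k$ converge uniformly on a smaller complex neighborhood. The limit $\Phi_i^\infty$ is an analytic retraction onto the hypersurface $\{r_i=0\}$, and $\Phi_i^\infty\circ\Phi_i=\Phi_i^\infty$. Its derivative at $\theta_*$ is the orthogonal projection along $\nabla h_i(\theta_*)$. Thus $(\Phi_i^\infty,r_i)$ is a local coordinate system in which $\Phi_i$ changes only the last coordinate, and by $O(|r_i|)$. We take $V_i$ to be $G_{ii}$ times the last coordinate field.
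\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem constant}]
Runs which reach $N$ in finite time end at atoms of $\nu$, where the local dimension is zero. For the others, we localize as in Appendix \ref{appendix main}. By Lemma \ref{lemma exponent}, it suffices to consider the event that $\theta_t\in U$ and $|r(\theta_t)|\leq e^{-\lambda_-t}$ for all $t\geq t_0$.

By Lemma \ref{lemma curves}, $\theta_\infty$ is reached from $p=\theta_t$ by following $V_1,\dots,V_n$ for a total time of at most $\rho=Ce^{-\lambda_-t}$. Fix $K\geq2$. Repeated use of the fundamental theorem of calculus gives
\[
\theta_\infty=p+\sum_{1\leq k<K}\ \sum_{i_1,\dots,i_k}S_{i_1\dots i_k}\,(V_{i_1}\cdots V_{i_k}\mathrm{id})(p)+O(\rho^K),
\]
where the $S_{i_1\dots i_k}=O(\rho^k)$ are the iterated integrals of the driving path in $\R^n$. By Chen's theorem \cite{Chen}, the logarithm of their generating series belongs to the free Lie algebra on $n$ generators. Let $z$ be the coordinates of its part of degree less than $K$ in a homogeneous basis. There are $M_n(k)$ coordinates of degree $k$, and they are $O(\rho^k)$. Hence $\theta_\infty=\mathcal P_p(z)+O(\rho^K)$ for a polynomial map $\mathcal P_p$ with uniformly bounded coefficients.

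The derivative of $r\circ\mathcal P_p$ in the $n$ coordinates of degree one is close to $G$, and $r(\mathcal P_p(z))=O(\rho^K)$. So if the coordinates of higher degree agree up to $\rho^K$ for two runs through $p$, their limits agree up to $C\rho^K$. As $p$ takes at most $n^t$ values, all limits are covered by
\[
C\,n^t\,\rho^{-\sum_{k\geq2}(K-k)_+M_n(k)}
\]
balls of radius $C\rho^K$. By \eqref{eq dual} with $M_n(k)$ in place of $d_k$, they form a set of upper box dimension at most $\Delta_n(\log n/\lambda_-)$. The claim follows as $\delta\to0$.
\end{proof}

\end{document}
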